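# Approximating the Optimal Batch in Parallel Bayesian Optimization Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $q$ points to maximize the multi-points expected improvement ($q$-EI), with $q$ part of the input. We prove that, for a small absolute constant $\varepsilon>0$, it is NP-hard to find a batch whose $q$-EI is at least $1-\varepsilon$ times the optimum. This holds for a zero-mean Gaussian process with the squared exponential kernel, one noise-free observation, and an explicit list of $q^{1+o(1)}$ candidate points in dimension $O(\log q)$. It also holds for Matérn kernels of smoothness above one. The one-step Bayes-optimal batch therefore has no polynomial-time approximation scheme unless P = NP. The main tool is a new PCP theorem, proved here in full, whose constraint graph is a bounded-degree subgraph of a hypercube with at most exponentially growing Hamming balls.

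## 1 Introduction

When several evaluations of an expensive function can run at once, a Bayesian optimization algorithm must choose a batch of points. Ginsbourger et al. (2008) proposed choosing the batch with the largest expected improvement over the best value seen so far. This criterion is the $q$-EI, and maximizing it is called the inner optimization problem.

Wang et al. (2016) made this proposal practical with an unbiased gradient estimator and multistart stochastic gradient ascent. Their analysis concerns convergence to stationary points, and it reaches the optimal batch only in the limit of many restarts. It leaves open whether any method finds a nearly optimal batch with polynomial work.

The $q$-EI is monotone and submodular, so greedy selection attains $1-1/e$ of the optimum (Nemhauser et al., 1978; Wilson et al., 2018). This factor is the best possible for general coverage functions (Feige, 1998), but that proof designs the joint distribution freely. A Gaussian posterior is far more rigid.

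In the regime we use, the improvements offered by two points overlap by roughly $e^{-u/8}$, where $u$ is their rescaled squared distance. To encode a constraint, two points must lie at bounded distance. To keep unwanted overlaps from drowning the constraints, most pairs must lie at squared distance $\Omega(\log q)$. Expanders, the usual source of hard constraint graphs, cannot be placed in this way, by the Poincaré inequality. Low-dimensional grids can, but constraint problems on them have approximation schemes.

**Contributions.** Our main result, Theorem 2, is that the inner problem is NP-hard to approximate within a fixed factor below one. The domain in our instances is an explicit finite set, so the case $q=1$ is solved by enumeration. All the difficulty comes from interaction within the batch. The theorem concerns relative error, and both $q$ and the dimension grow with the instance.

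The result rests on Theorem 1, which shows that constraint satisfaction is NP-hard with a constant gap on graphs that do have the required geometry. Its proof is deterministic and assumes no earlier PCP theorem. The same reduction shows that choosing a code for the Gaussian channel from a given constellation is NP-hard to approximate.

**Related Work.** Choosing random variables to maximize their expected maximum is NP-hard for general correlated distributions (Kleinberg and Raghu, 2018). For independent variables it is NP-hard but has an approximation scheme (Mehta et al., 2020). Wycoff (2026) proves hardness of exactly maximizing single-point acquisition functions for a spherical-linear model on a high-dimensional cube. Barman and Fawzi (2018) show that $1-1/e$ is the approximation threshold for coding over arbitrary finite channels.

Our graphs are the $\mathbb Z/2$-homology covers that Arzhantseva et al. (2012) used to embed a coarsely non-amenable space in Hilbert space. PCPs have been placed on other prescribed graphs by routing (Dinur and Meir, 2011; Bafna et al., 2024).

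We borrow several ideas from algebraic PCPs. These are axis-parallel testing (Babai et al., 1991), composition (Arora and Safra, 1998; Arora et al., 1998), and Nullstellensatz certificates (Ben-Sasson and Sudan, 2008; Amireddy et al., 2025). Our bivariate lemma adapts the interpolation and lifting method of Arora and Sudan (2003) and Harsha et al. (2024) to axis-parallel lines. Chiesa et al. (2020) studied such tests at low agreement over much larger fields. The limiting Gaussian overlap is that of Hüsler and Reiss (1989).

**Outline.** Section 2 defines the problem, Section 3 gives the construction, and Section 4 states the results. Section 5 concludes, and the Appendix contains the proofs.

## 2 Problem formulation and background

### 2.1 Gaussian process priors

We place a zero-mean Gaussian process prior on $f$, with covariance $k(x,x')=\psi(\|x-x'\|^2)$. We call this kernel *admissible* if it is positive definite in every dimension and, for some $\beta>0$,
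$$\psi(u)=1-u/2+o(u)\quad(u\downarrow0),\qquad \psi(0)=1,\qquad \psi(u)=O(u^{-\beta})\quad(u\to\infty).$$
The coefficient $1/2$ only fixes the length scale. The squared exponential kernel is admissible, as are suitably scaled Matérn kernels of smoothness above one.

### 2.2 Multi-points expected improvement

We seek to minimize $f$. Let $f^\star$ be the smallest observed value. For a batch $S$, define
$$q\text{-EI}(S)=\mathbb E\Big[\big(f^\star-\min_{x\in S}f(x)\big)^+\,\Big|\,\text{observations}\Big].$$
An instance of the inner problem consists of rational observations, a finite list $\mathbb A\subset\mathbb Q^d$, and an integer $q$. The goal is to maximize $q\text{-EI}(S)$ over $S\subseteq\mathbb A$ with $|S|\le q$.

### 2.3 Constraint networks

A *network of size $s$* on a graph $G$ assigns to each vertex $u$ a 3-CNF formula $\Psi_u$ with at most $s$ variables. These variables are split into disjoint blocks. There is one private block, and one *message* block for each edge at $u$. The two message blocks of an edge have equal length.

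A *labeling* gives each vertex an assignment of its variables. A vertex $u$ is *bad* if its assignment violates $\Psi_u$, or if its message on some edge differs from the message at the other end. We write $\operatorname{unsat}$ for the least possible fraction of bad vertices.

A single formula is a network on one vertex, with $\operatorname{unsat}\in\{0,1\}$. We write $|y-y'|$ for Hamming distance and $\square$ for the Cartesian product of graphs.

## 3 Construction

### 3.1 The host graph

We use two explicit families of expanders.

1. There is a constant $r$ such that, for every square $M$, there are permutations $\pi_1,\dots,\pi_r$ of $[M]$ for which the random walk using $\pi_i^{\pm1}$ has second eigenvalue at most $1/4$. A fixed power of the Margulis–Gabber–Galil graph suffices (Hoory et al., 2006, Section 8).
2. Let $\Delta_0-1$ be a prime congruent to 1 modulo 4. For every large prime $\ell\equiv1 \pmod{4(\Delta_0-1)}$, the group $\Gamma=\mathrm{PSL}_2(\mathbb F_\ell)$ has $\Delta_0/2$ inverse pairs of generators whose Cayley graph has nontrivial eigenvalues at most $2\sqrt{\Delta_0}$ in absolute value and girth at least $\frac23\log_{\Delta_0}|\Gamma|$ (Lubotzky et al., 1988).

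By the prime number theorem for progressions, $\gamma=|\Gamma|$ can be chosen within a constant factor above any target.

Color $r$ generator pairs $s_i^{\pm1}$ blue and the remaining $\Delta_1=\Delta_0-2r$ generators red. Fix $\Delta_0$ so large that $2\sqrt{\Delta_0}+2r\le\Delta_1/2$. The red Cayley graph then has normalized second eigenvalue at most $1/2$.

The *base graph* $B$ has vertex set $\Gamma\times[M]$. Its red edges join $(v,j)$ to $(vs,j)$ for red generators $s$. Its blue edges join $(v,j)$ to $(vs_i,\pi_i(j))$. Since $B$ covers the Cayley graph, it satisfies the same girth bound. We call $\Gamma\times\{j\}$ *region $j$*.

Identify edge sets of $B$ with vectors in $\mathbb F_2^{E(B)}$, and let $\partial y$ be the mod-2 sum of the endpoints of the edges in $y$. Fix a base vertex $v_0$. The *host graph* $H$ has vertex set
$$V(H)=\{y\in\mathbb F_2^{E(B)}:\ \partial y=v_0+v\text{ for some }v\in V(B)\}.$$
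We write $\operatorname{pos}(y)=v$, and say that $y$ is in the region of $v$. For each edge $e$ at $\operatorname{pos}(y)$, we join $y$ to $y+e$ by an edge with the color of $e$.

Let $E_j$ be the set of red edges in region $j$, and let $C_j$ be its cycle space. Put
$$p=|C_j|=2^{|E_j|-\gamma+1},\qquad \kappa=\lfloor p^{1/16}\rfloor.$$
Then $p\ge2^\gamma$ and $|E_j|\le2\log_2p$. Let $\mathbb F$ be a prime field of order between $2^{|E_j|}$ and $2^{|E_j|+1}$. Read the bits of $y$ on $E_j$ as a binary number $\xi_j(y)\in\mathbb F$.

This defines a map $\xi:V(H)\to\mathbb F^M$. A red edge in region $j$ changes only $\xi_j$, and a blue edge leaves $\xi$ unchanged. Thus red edges move along an axis-parallel line, while blue edges switch between lines through one point.

### 3.2 Shrinking the formulas

Take a network of size $s$ on a $\Delta$-regular graph $G$, and integers $m,h\ge2$ with $h^m\ge s$. We construct a network on $G\,\square\,H$.

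Let $D=6mh$, and let $M$ be the least square that is at least $12m$. Choose $\gamma=\Theta(M+\log D)$, with a large enough constant that $\gamma\ge M$ and
$$\kappa\ge\max\big\{D,\ 16^M,\ (2r)^{M+1}\gamma\,p^{1/32}\big\}.\tag{1}$$
We also take $\gamma$ above the absolute constants needed in the Appendix.

Define linear maps $\lambda^1,\lambda^2,\lambda^3:\mathbb F^M\to\mathbb F^m$ by
$$\lambda^i_l(\xi)=\sum_{j=1}^M j^{(i-1)m+l-1}\,\xi_j .$$
By the Vandermonde determinant, $\lambda=(\lambda^1,\lambda^2,\lambda^3)$ maps onto $\mathbb F^{3m}$ even when all but $3m$ coordinates of $\xi$ are fixed.

Fix $u\in V(G)$. Index the variables in each block $b$ of $\Psi_u$ by distinct points of $[h]^m$, indexing a message in the same way at both ends of its edge. Write each clause in the form "for some $i\in\{1,2,3\}$, variable $a^i$ of block $b_i$ equals $\sigma_i$". Call $c=(b_i,\sigma_i)_{i\le3}$ its type. Let $\chi_c$ be the polynomial of degree below $h$ in each of $3m$ variables whose values on $[h]^{3m}$ indicate the clauses of type $c$. Let $\Pi(\tau)=\prod_{a=1}^h(\tau-a)$.

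Consider the following identities among $O_\Delta(m)$ unknown polynomials $A,U,V,R$ in $\xi$, where $\partial_j=\partial/\partial\xi_j$:
$$\partial_jA^i_b=\sum_l(\partial_j\lambda^i_l)\,U^i_{b,l},\tag{2}$$
$$A^i_b-A^1_b=\sum_l(\lambda^i_l-\lambda^1_l)\,V^i_{b,l},\tag{3}$$
$$\chi_c(\lambda)\prod_{i=1}^3(A^i_{b_i}-\sigma_i)=\sum_{i,l}\Pi(\lambda^i_l)\,R_{c,i,l}.\tag{4}$$
Identity (2) says that $A^i_b$ depends only on $\lambda^i$. Identity (3) says that the three copies describe the same table, and (4) says that the tables satisfy $\Psi_u$.

Let $y$ be in region $j$. The vertex $(u,y)$ stores one univariate polynomial of degree at most $D$ for each unknown. These are meant to be the restrictions of the unknowns to the line through $\xi(y)$ in direction $j$. Their values at $\xi_j(y)$ form the *value vector*. The messages are:

- on a red edge, all the stored polynomials;
- on a blue edge, the value vector;
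- on a copy of an edge $e$ of $G$, the entry $A^1_e$ of the value vector.

The formula at $(u,y)$ checks that the messages are computed correctly. It also checks (2) for this $j$, (3) and (4), all at the single point $\xi(y)$. The values of $\lambda$, $\chi_c$ and $\Pi$ there are precomputed constants. With auxiliary variables for the arithmetic, the formula has $(mh)^{O_\Delta(1)}$ variables.

### 3.3 From a network to a batch problem

Now let $G$ be a $\Delta$-regular induced subgraph of a hypercube, with $N$ vertices, carrying a network of size at most $\log_2 N$. An *option* at a vertex $y$ is a tuple $a=(a_e)_{e\ni y}$ of messages that extends to a satisfying assignment of $\Psi_y$. We also give each vertex a dummy option, whose messages are symbols used nowhere else.

Fix a large integer $L$ and a small $\zeta\in(0,1]$, both chosen in the Appendix. Give each pair (edge, message) a unit vector $w_{e,a_e}$, so that distinct pairs have inner product at most $\zeta/(4\Delta^2)$ in absolute value. By Hoeffding's inequality, greedy search in $\{\pm1\}^{d'}/\sqrt{d'}$ finds such vectors for a square $d'=O(\log N)$, in polynomial time. Define
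$$z_{y,a}=\Big(Ly,\ (-1)^{|y|}\sum_{e\ni y}w_{e,a_e}\Big).$$
Up to an additive error of at most $\zeta$, the squared distance between $z_{y,a}$ and $z_{y',a'}$ is as follows.

| Relation | Squared distance |
|---|---|
| $y=y'$ | at most $2\Delta$ |
| adjacent, messages agree | $L^2+2\Delta+2$ |
| adjacent, messages differ | $L^2+2\Delta$ |
| Hamming distance $j\ge2$ | $jL^2+2\Delta$ |

Agreement thus pushes neighboring points apart, which the $q$-EI rewards.

Choose $u_0>0$ so that $\psi(u)>0$ and $(1-\psi(u))/(1+\psi(u))\ge0.24u$ on $[0,u_0]$. Let $t$ be the least integer with $t^2\ge\log_2N$ for which all the squared distances are at most $u_0t^2$. The candidates are the points $(z_{y,a}/t,\,0)$, and $q=N$. The single observation is
$$f(x^{(1)})=-t\qquad\text{at}\qquad x^{(1)}=(0,\dots,0,2^{t^3}).$$
Its only role is to set $f^\star$.

## 4 Theoretical analysis

### 4.1 Hard networks in the hypercube

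**Proposition 1.** *For each $\Delta$ there is a constant $C$ for which the construction of Section 3.2 has the following properties. The graph $H$ lies in a cube of dimension at most $C(m^2+m\log h)$. The new network has size at most $(mh)^C$, and is built in time polynomial in $|V(G)|$, $|V(H)|$ and $s$. Its value $\operatorname{unsat}'$ is zero if $\operatorname{unsat}=0$, and in every case*
$$\operatorname{unsat}\le C\,(\operatorname{unsat}'+2^{-m}).$$

Three applications give the following theorem.

**Theorem 1.** *There are constants $\Delta$ and $\theta,\varepsilon_1>0$, and a deterministic polynomial-time algorithm that maps a 3-CNF formula with $n$ variables, for large $n$, to a network on a graph $G$ with $N\ge n$ vertices such that:*

1. *$G$ is a $\Delta$-regular induced subgraph of a hypercube of dimension $O(\log N)$, and $\sum_{y'\in V(G)}\theta^{|y-y'|}\le8$ for every vertex $y$;*
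2. *the network has size $(\log\log N)^{O(1)}$;*
3. *$\operatorname{unsat}=0$ if the formula is satisfiable, and $\operatorname{unsat}\ge\varepsilon_1$ otherwise.*

### 4.2 Hardness of the inner optimization problem

**Theorem 2.** *There is an absolute constant $\varepsilon>0$ such that, for every fixed admissible kernel, it is NP-hard to find a batch whose $q$-EI is at least $1-\varepsilon$ times the maximum. This holds for instances with one observation, $|\mathbb A|\le q^{1+o(1)}$, $d=O(\log q)$ and $f^\star=-\Theta(\sqrt{\log q})$.*

**Corollary 1.** *Unless NP = RP, no randomized polynomial-time algorithm finds such a batch with probability at least $1/2$. Under the Exponential Time Hypothesis, there is a $c>0$ such that no deterministic algorithm finds one in time $\exp(O(q^c))$ on these instances.*

*Proof.* The reduction has $q=n^{O(1)}$. Its final test accepts every $(1-\varepsilon)$-optimal batch when the formula is satisfiable, and accepts no batch otherwise. ∎

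The first statement applies in particular to multistart stochastic gradient methods with polynomial total work.

**Corollary 2.** *Given $q$ and a finite set in $\mathbb Q^d$, consider choosing $q$ codewords from the set to maximize the average probability of correct decoding under standard Gaussian noise. It is NP-hard to come within a factor $1-\varepsilon$ of the optimum.*

*Proof.* Use the points $z_{y,a}$. The success probability is $1/q$ times the volume of the union of the regions under the densities of $\mathcal N(z,I)$. Each region has volume one. Two regions whose centers are at squared distance $u$ intersect in volume $2\Phi(-\sqrt u/2)\le e^{-u/8}$. The proof of Theorem 2 therefore applies from Step 2 onward. ∎

## 5 Conclusions

Unless P = NP, the one-step Bayes-optimal batch cannot be approximated arbitrarily well in polynomial time, even with a standard kernel and an explicit list of candidates. Our constant $\varepsilon$ is very small, and the exact approximation threshold remains open. The theorem makes no claim about fixed $q$, fixed dimension, or a fixed additive error. It is thus consistent with the good performance that Wang et al. (2016) report on low-dimensional test problems.

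## Appendix: proofs

### A.1 Geometry of the host graph

Let $\mathcal B\subseteq V(H)$. A *piece* is a connected component of the red subgraph of $H-\mathcal B$. It is *large* if it has more than $p^{31/32}$ vertices. Let $J_{\mathcal B}(y)$ be the set of $j$ for which some blue walk of length at most $M$, avoiding $\mathcal B$, leads from $y$ to a large piece in region $j$. Enlarging $\mathcal B$ can only shrink this set.

**Lemma 1.** *There are absolute constants $\theta,C_1>0$ such that:*

*(a) $H$ is a $\Delta_0$-regular induced subgraph of the cube, and $\sum_{y'\in V(H)}\theta^{|y-y'|}\le2$ for every $y\in V(H)$;*

*(b) $|J_{\mathcal B}(y)|\ge M/4$ for all but $C_1|\mathcal B|$ vertices $y$.*

*Proof.* (a) The edge set $y+y'$ has boundary $\operatorname{pos}(y)+\operatorname{pos}(y')$. If it is a single edge, that edge contains $\operatorname{pos}(y)$, so $H$ is induced. In general it is an edge-disjoint union of cycles and a possibly empty path starting at $\operatorname{pos}(y)$.

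Let $g\ge3$ be the girth of $B$. Since $|V(B)|\le\gamma^2\le\Delta_0^{3g}$, there are at most $\Delta_0^{4j}$ cycles of length $j$. With $\theta=\Delta_0^{-4}/2$, the sum is at most
$$\sum_{j\ge0}(\Delta_0\theta)^j\prod_{\text{cycles }K}(1+\theta^{|K|})\le(1-\Delta_0\theta)^{-1}e^{1/4}\le2.$$

(b) We first show that small pieces have large boundary. Fix $\eta\in(0,1/16)$ with $h_2(8\eta)\le1/128$, where $h_2$ is binary entropy. For $\sigma\in\{\pm1\}^{E_j}$, let $W_\sigma$ be the red adjacency matrix of region $j$, signed by $\sigma$ and divided by $\Delta_1$.

Suppose $W_\sigma$ has an eigenvalue above $1-\eta$, with an eigenvector $a$ of mean square one. The average of $(a(v)-\sigma_ea(v'))^2$ over edges $e=vv'$ is at most $2\eta$. The same bound holds for $(|a(v)|-|a(v')|)^2$. The spectral gap gives $\operatorname{Var}|a|\le2\eta$, and so
$$\mathbb E(|a|-1)^2=2-2\mathbb E|a|\le2\operatorname{Var}|a|\le4\eta.$$
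Let $b(v)\in\{\pm1\}$ be the sign of $a(v)$. The root mean square of $b(v)-\sigma_eb(v')$ is at most $\sqrt{2\eta}+4\sqrt\eta\le\sqrt{32\eta}$. Hence $\sigma_e\ne b(v)b(v')$ on at most an $8\eta$ fraction of edges. The fraction of signings with such an eigenvalue is therefore at most
$$2^{\gamma+(h_2(8\eta)-1)|E_j|}\le2p^{-63/64}.$$

Let $K$ be a piece in region $j$ that is not large. Define
$$a_\sigma(v)=\sum_{y\in K:\ \operatorname{pos}(y)=v}\ \prod_{e\in E_j}\sigma_e^{y_e}.$$
For uniform $\sigma$, orthogonality of characters gives $\mathbb E\|a_\sigma\|^2=|K|$. Also $\|a_\sigma\|^2\le|K|^2$ for every $\sigma$. If $K$ spans $e(K)$ red edges, then for large $p$,
$$\frac{2e(K)}{\Delta_1}=\mathbb E\langle a_\sigma,W_\sigma a_\sigma\rangle\le(1-\eta)|K|+2p^{-63/64}|K|^2\le(1-\eta/2)|K|.$$
So at least $\eta\Delta_1|K|/2$ red edges join $K$ to $\mathcal B$. It follows that at most $(1+2/\eta)|\mathcal B|$ vertices lie outside large pieces.

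Delete these vertices. Then repeatedly delete any vertex that has more than $r$ of its $2r$ blue edges going to deleted vertices. Each such step lowers the blue edge boundary of the deleted set by at least two. Thus at most $C_1|\mathcal B|$ vertices are deleted in total, where $C_1=(1+r)(1+2/\eta)$. Every survivor has at least $r$ blue edges to survivors.

Fix a survivor $y$. Let $R_i$ be the set of regions reached from $y$ by blue walks through survivors of length at most $i$. For some $i<M$ we have $R_i=R_{i+1}=:R$. From each $j\in R$, at least half of the $2r$ moves $\pi_l^{\pm1}$ stay in $R$. The eigenvalue bound gives $1/2\le|R|/M+1/4$. Finally, $R\subseteq J_{\mathcal B}(y)$. ∎

### A.2 From line polynomials to multivariate polynomials

A *grid* is a product of $p$-element subsets of $\mathbb F$. We consider a subset $T$ of a grid in which the points on each axis-parallel line are partitioned into *classes*. Subsets of $T$ inherit these classes.

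A function $F$ on $T$ is *locally polynomial* if each line has at most $\kappa$ classes, and each class comes with a polynomial of degree at most $D$ in the moving coordinate that agrees with $F$ on the class. Recall that $D\le\kappa$, that $p$ is large, and that the characteristic exceeds $p$.

To *prune at level $\ell$* is to delete, repeatedly, all remaining points of any class that has at most $\ell$ points left. This removes at most $\ell$ times the number of classes. Afterwards every nonempty class has more than $\ell$ points.

**Lemma 2.** *Suppose every nonempty class of $T$ has more than $\ell$ points. For $w\in T$, let $R_w$ be a polynomial of degree at most $\ell$ in each variable, with $R_w(w)=0$. If $w\mapsto R_w$ is constant on classes, then every $R_w$ is zero.*

*Proof.* We show by induction on $i$ that $R_w(\xi_1,\dots,\xi_i,w_{i+1},w_{i+2},\dots)$ is the zero polynomial for every $w$. The case $i=0$ is assumed. The class of $w$ in direction $i+1$ supplies more than $\ell$ values of $\xi_{i+1}$ at which this restriction of $R_w$ vanishes. This gives the next case. ∎

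**Lemma 3.** *Let $F$ be locally polynomial on a subset $T$ of a two-dimensional grid, with values in an extension field $\mathbb K$ of $\mathbb F$. After deleting at most $p^2/\kappa$ points, the following holds. Every nonempty class has more than $D$ points. Each point $w$ has a bivariate polynomial $P_w$, of degree at most $D$ in each variable, that restricts to the two class polynomials of $w$. The map $w\mapsto P_w$ is constant on classes.*

*Proof. Interpolation.* Put $W=\kappa^6$, and prune at level $p/\kappa^3$. Sample each row independently with probability $4W\kappa^3/p$. By the Chernoff bound, a given nonempty column class has at most $W$ points in sampled rows with probability at most $e^{-W}$. There are at most $p\kappa$ column classes. By Markov's inequality and a union bound, some set of at most $8W\kappa^3$ rows contains more than $W$ points of every nonempty column class.

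Give the variables $X,Y,Z$ weights $1,1,D$. We seek a nonzero $Q_0(X,Y,Z)$ of weighted degree at most $W$ such that $Q_0(X,b,g(X))=0$ for every class polynomial $g$ of every chosen row $Y=b$. This imposes at most $16W^2\kappa^4$ linear conditions on at least $W^3/(27\kappa)$ coefficients. So $Q_0$ exists for large $\kappa$.

Substituting the polynomial of a nonempty column class into $Q_0$ gives a univariate polynomial of degree at most $W$ with more than $W$ roots. Hence $Q_0(w,F(w))=0$ at every remaining point $w$.

*Removing singular points.* Let $c(X,Y)$ be the product of the irreducible factors of $Q_0$ that do not involve $Z$. Let $Q$ be the product of the distinct irreducible factors that do. The characteristic exceeds $W$, so $c\cdot\operatorname{Res}_Z(Q,\partial_ZQ)$ is a nonzero polynomial of degree at most $3W^2$. If $Q=1$, use $c$ alone.

Delete the at most $3W^2p$ zeros of this polynomial in the grid, and prune again at level $p/\kappa^3$. The total loss is at most $4p^2/\kappa^2+3W^2p\le p^2/\kappa$. At each remaining point,
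$$Q(w,F(w))=0,\qquad \partial_ZQ(w,F(w))\ne0.$$
Each nonempty class has more than $p/\kappa^3>2W^2$ points. Thus $Q$ vanishes identically on the graph of its class polynomial.

*Lifting.* Fix a nonempty class in row $Y=b$, with polynomial $g$. Write
$$Q(X,\,b+Y',\,g+Z')=\sum_{i,l}c_{il}(X)\,Y'^iZ'^l.$$
Here $\deg c_{il}\le W$ and $c_{00}=0$. The polynomial $v=c_{01}$ is nonzero at every point of the class. Solving for one coefficient at a time gives a unique power series root
$$Z=g(X)+\sum_{j\ge1}\frac{N_j(X)}{v(X)^{2j-1}}(Y-b)^j,\qquad \deg N_j\le(2j-1)W.\tag{5}$$
To check the degree bound, note that $-N_j$ is the sum of the terms $c_{il}\,v^{2i+l-2}N_{j_1}\cdots N_{j_l}$ with $i+j_1+\dots+j_l=j$ and $(i,l)\ne(0,1)$. By induction, each term has degree at most $(2j-1)W$.

At any point $(a,b)$ of the class, setting $X=a$ in (5) gives the unique power series root of $Q(a,Y,Z)$ with constant term $F(a,b)$. The column polynomial of $(a,b)$ is such a root. Hence $N_j(a)=0$ for $j>D$. The class has more than $2W^2$ points, so $N_j=0$ for $D<j\le W$.

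Let $P$ be the truncation of (5) at $j=D$. Then $Q(X,Y,P)$ is divisible by $(Y-b)^{W+1}$ and has degree at most $W$ in $Y$. It is therefore zero.

Now fix $w=(a,b)$ in the class. Since $\partial_ZQ(w,F(w))\neq0$, the polynomial $Q$ has a unique root in $\mathbb K[[X-a,Y-b]]$ with constant term $F(w)$. This root is the expansion of $P$, so it has degree at most $D$ in $Y$. By the symmetric argument it has degree at most $D$ in $X$. It is therefore a polynomial, which we call $P_w$.

Since $P_w=P$, it depends only on the row class of $w$ and restricts to $g$. The same holds for columns. ∎

The next lemma applies this result one coordinate at a time. The classes are never refined, so the losses add up instead of multiplying.

**Lemma 4.** *Let $F$ be locally polynomial on a subset $T$ of a grid of dimension $M'\ge2$, with values in a finite-dimensional $\mathbb F$-vector space. After deleting at most an $M'^2/\kappa$ fraction of the grid, the following holds. Every nonempty class has more than $4D$ points. There are vector-valued polynomials $P_w$, of degree at most $D$ in each variable, such that $P_w(w)=F(w)$ and $w\mapsto P_w$ is constant on classes.*

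*Proof.* Let $\mathcal V_i$ be the space of vector-valued polynomials in $\xi_1,\dots,\xi_i$ of degree at most $D$ in each variable. We construct decreasing sets $T_i$ and maps $F_i:T_i\to\mathcal V_i$ such that:

- $F_i(w)$ takes the value $F(w)$ at $(w_1,\dots,w_i)$;
- $F_i$ is constant on classes in directions $j\le i$;
- $F_i$ agrees with a polynomial of degree at most $D$ on each class in a direction $j>i$.

Start with $T_0=T$ and $F_0=F$. Given $F_i$, fix its class polynomials, choosing constants in directions $j\le i$. Let $F_{i+1}(w)$ be the polynomial of the class of $w$ in direction $i+1$, viewed as an element of $\mathcal V_{i+1}$. It has the first property, and is constant on classes in direction $i+1$.

Identify $\mathcal V_i$ linearly with an extension field of $\mathbb F$. For each $j\ne i+1$, apply Lemma 3 to $F_i$ in every plane with directions $i+1$ and $j$. Let $T_{i+1}$ consist of the points that survive all these applications.

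On a class in direction $j$ we now have $F_{i+1}(w)=P(\cdot,w_j)$ for a single bivariate polynomial $P$. This is the required property when $j>i+1$. When $j\le i$, the polynomial $P$ is constant along more than $D$ lines in direction $j$. These are the lines through the points of the $(i+1)$-class of $w$ that survive in this plane. So $P$ does not depend on $\xi_j$, as required.

Each of the $M'$ steps loses at most an $(M'-1)/\kappa$ fraction of the grid. Put $P_w=F_{M'}(w)$ and prune at level $4D$. This loses a further fraction of at most $4M'D\kappa/p\le M'/\kappa$. ∎

### A.3 Proof of Proposition 1

The cube has dimension $|E(B)|=O(\gamma M)=O(m^2+m\log h)$. The bounds on size and running time follow from Section 3.2.

*Completeness.* Take a labeling of $G$ with no bad vertex. At each vertex, let $\hat A_b$ be the polynomial of degree below $h$ in each variable that extends block $b$, padded with zeros. Put $A^i_b=\hat A_b\circ\lambda^i$.

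The chain rule gives (2), and telescoping over coordinates gives (3). As a polynomial in $\lambda$, the left side of (4) vanishes on $[h]^{3m}$. Division by the polynomials $\Pi(\lambda^i_l)$ gives the right side without raising the degree (Alon, 1999, Theorem 1.1). All total degrees are at most $6mh=D$. The restrictions of these polynomials to lines form a labeling with no bad vertex.

*Soundness.* Take a labeling of $G\,\square\,H$ in which a fraction $\beta$ of the vertices are bad. For $u\in V(G)$, let $\mathcal B_u=\{y:(u,y)\text{ is bad}\}$, let $\beta_u$ be its density, and write $J_u=J_{\mathcal B_u}$. For $y\notin\mathcal B_u$, let $F_u(y)$ be the value vector at $(u,y)$. We will decode one labeling of $G$ from each $y$.

**Step 1: local polynomials.** Fix $u$ and a set $J\subseteq[M]$ with $|J|\ge3m$. A *$J$-flat* is a coset of $\bigoplus_{j\in J}C_j$ in $V(H)$. These flats partition $V(H)$. The map $\xi$ identifies each flat with a grid in $\mathbb F^J$, the other coordinates being fixed. In one flat, let $T=\{y:J_u(y)=J\}$.

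For $y\in T$ and $j\in J$, choose a blue walk that witnesses $j\in J_u(y)$. On each line $y+C_j$, classify the points of $T$ by the word of generators in this walk and by the large piece in which it ends.

There are at most $(2r)^{M+1}$ words. For a fixed word, the endpoints agree outside $E_j$. Only $\gamma p$ vertices in region $j$ have these bits outside $E_j$, so at most $\gamma p^{1/32}$ large pieces occur. By (1), each line has at most $\kappa$ classes.

The stored polynomials are constant on a piece. The blue walks preserve both $\xi$ and the value vector. Thus $F_u$ is locally polynomial on $T$.

Apply Lemma 4 for every $J$ and every $J$-flat, and call the deleted points *exceptional for $u$*. Their density in $V(H)$ is at most $2^MM^2/\kappa\le2^{-M}$. Every other $y$ with $|J_u(y)|\ge3m$ receives a tuple $P_{u,y}$ of polynomials in the variables indexed by $J_u(y)$.

**Step 2: a satisfying assignment.** The tuple $P_{u,y}$ satisfies (3) and (4) at $\xi(y)$, because $(u,y)$ is not bad. For $j\in J$, its restriction to the line in direction $j$ agrees with the class polynomials at more than $D$ points, so it equals them. The check at the end of the blue walk then shows that it satisfies (2) at $\xi(y)$.

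The two sides of each identity have degree at most $4D$ in each variable. By Lemma 2, identities (3) and (4), and (2) for $j\in J$, hold throughout $\mathbb F^J$.

By (2), the derivative of $A^i_b$ vanishes along every direction in $\mathbb F^J$ that preserves $\lambda^i$. Its total degree is at most $MD$, which is below the characteristic. Hence $A^i_b=\hat A^i_b\circ\lambda^i$ for some function $\hat A^i_b$ on $\mathbb F^m$.

Since $\lambda$ maps $\mathbb F^J$ onto $\mathbb F^{3m}$, we can evaluate (3) at a point where $\lambda^1=\lambda^2=\lambda^3$ has any prescribed value. This shows that $\hat A^1_b=\hat A^2_b=\hat A^3_b=:\hat A_b$.

Set variable $a$ of block $b$ to one if $\hat A_b(a)=1$, and to zero otherwise. For a clause with indices $(a^1,a^2,a^3)$, evaluate (4) at a point where $\lambda=(a^1,a^2,a^3)$. This gives $\hat A_{b_i}(a^i)=\sigma_i$ for some $i$. The assignment, which we call $\alpha_u(y)$, therefore satisfies $\Psi_u$.

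**Step 3: agreement of messages.** Fix an edge $e=uv$ of $G$, and sets $J,J'$ for which $I=J\cap J'$ has at least $3m$ elements. In an $I$-flat, consider the points with $J_u(y)=J$ and $J_v(y)=J'$ that are exceptional for neither $u$ nor $v$.

Intersect the classes for $u$ with those for $v$, which gives at most $\kappa^2$ classes per line. Prune at level $D$, and call the deleted points *exceptional for $e$*. Summed over all $J,J'$, their density is at most $4^MM\kappa^2D/p\le2^{-M}$.

Let $R_y$ be the difference between the $A^1_e$ entries of $P_{u,y}$ and $P_{v,y}$, restricted to $\mathbb F^I$. The map $y\mapsto R_y$ is constant on the new classes. Also $R_y$ vanishes at $\xi(y)$, since neither $(u,y)$ nor $(v,y)$ is bad. Lemma 2 gives $R_y=0$ at every remaining point. As $\lambda^1$ maps $\mathbb F^I$ onto $\mathbb F^m$, the two functions $\hat A_e$ coincide. So $\alpha_u(y)$ and $\alpha_v(y)$ have the same message on $e$.

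**Step 4: averaging.** Choose $y$ uniformly. Label each $u$ by $\alpha_u(y)$ where this is defined, and arbitrarily elsewhere. Then $u$ can be bad only in one of these cases:

- $|J_u(y)|<3m$;
- $|J_u(y)\cap J_v(y)|<3m$ for some neighbor $v$;
- $y$ is exceptional for $u$, for a neighbor of $u$, or for an edge at $u$.

We have $M/4\ge3m$ and $J_{\mathcal B_u\cup\mathcal B_v}\subseteq J_u\cap J_v$. By Lemma 1(b), these cases have total probability at most
$$C_1\beta_u+C_1\sum_{v\sim u}(\beta_u+\beta_v)+(2\Delta+1)2^{-M}.$$
Averaging over $u$ gives $\operatorname{unsat}\le(2\Delta+1)(C_1\beta+2^{-M})$. ∎

### A.4 Proof of Theorem 1

Regard the formula as a one-vertex network of size $n$. Apply Proposition 1 three times, with the following parameters.

| Round | $m$ | $h$ | Added cube dimension | New size bound |
|---|---|---|---|---|
| 1 | $\lceil\sqrt{\log_2n}\rceil$ | $2^m$ | $O(\log n)$ | $s_1=2^{O(\sqrt{\log n})}$ |
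| 2 | $\lceil\log_2s_1\rceil$ | $2$ | $O(\log n)$ | $s_2=(\log n)^{O(1)}$ |
| 3 | $\lceil\log_2s_2\rceil$ | $2$ | $O((\log\log n)^2)$ | $(\log\log n)^{O(1)}$ |

The final graph is $H_1\square H_2\square H_3$, with degree $3\Delta_0$. It has $n^{O(1)}$ vertices, and $H_1$ alone has at least $p^M\ge2^{m^2}\ge n$. It is an induced subgraph of the product cube. The sum in part 1 is the product of three sums bounded in Lemma 1(a).

Satisfiability is preserved in each round. An unsatisfiable formula starts with $\operatorname{unsat}=1$. Each round loses a constant factor and an additive term $2^{-m}$, which tends to zero as $n$ grows. ∎

### A.5 Proof of Theorem 2

Apply Section 3.3 to the network of Theorem 1, padding the formula so that $n$ is large. Each vertex has at most $2^{(\log\log N)^{O(1)}}=N^{o(1)}$ options. This gives polynomial running time and the stated bounds on $|\mathbb A|$, $d$ and $f^\star$. Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function.

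**Step 1: the $q$-EI as the measure of a union.** Let $f$ follow the prior. Put $Y_x=-t-f(x)$ and $I_t=\mathbb EY_x^+\sim\varphi(t)/t^2$. The posterior process has the law of
$$f(x)+k(x,x^{(1)})\big(-t-f(x^{(1)})\big).$$
Hence $q\text{-EI}(S)$ differs from $\mathbb E\max_{x\in S}Y_x^+$ by at most $(t+1)\max_{x\in\mathbb A}|k(x,x^{(1)})|=o(I_t)$.

Let $K_x=\{(f,\tau):0<\tau<Y_x\}$. Let $\nu$ be the product of the prior and Lebesgue measure, divided by $I_t$. Then $\nu(K_x)=1$ and, uniformly in $S$,
$$q\text{-EI}(S)/I_t=\Lambda(S)+o(1),\qquad\text{where }\ \Lambda(S)=\nu\Big(\bigcup_{x\in S}K_x\Big).$$

Suppose two of the points $z$ have squared distance $u$. The corresponding candidates have correlation $\rho=\psi(u/t^2)$. Put $b=\sqrt{(1-\rho)/(1+\rho)}$. The minimum of two standard normals with correlation $\rho$ has density $2\varphi(v)\Phi(-bv)$. Substituting $v=t+\tau/t$ gives the overlap
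$$\omega_t(u):=\nu(K_x\cap K_{x'})=\frac{\int_0^\infty\tau e^{-\tau-\tau^2/(2t^2)}\,2\Phi(-bt-b\tau/t)\,d\tau}{\int_0^\infty\tau e^{-\tau-\tau^2/(2t^2)}\,d\tau}.$$

For bounded $u$ we have $b^2t^2\to u/4$ uniformly. By dominated convergence, uniformly for bounded $u$,
$$\omega_t(u)\to\omega(u):=2\Phi(-\sqrt u/2).\tag{6}$$
For every pair of candidates, the choice of $t$ gives
$$\omega_t(u)\le2\Phi(-bt)\le e^{-b^2t^2/2}\le e^{-0.12u}.\tag{7}$$

**Step 2: choosing the constants.** Let $u_1=L^2+2\Delta$. Define
$$\omega_0=\tfrac12\omega(2\Delta+1),\qquad \omega_1=\omega(u_1+2),\qquad g=\omega(u_1)-\omega_1,\qquad \delta=8\theta^{-2}e^{-0.24L^2}.$$
We have $g\ge\varphi(\sqrt{u_1+2}/2)/\sqrt{u_1+2}=e^{-L^2/8-O(\log L)}$. So we can fix $L$ with
$$e^{-0.12L^2}\le\theta,\qquad \delta\le\varepsilon_1g/16,\qquad \Delta e^{-0.12L^2}+\delta\le\omega_0.$$
Fix $\zeta\le1$ so small that $\omega$ changes by at most $\varepsilon_1g/(32\Delta)$ within distance $\zeta$ of $u_1$ and of $u_1+2$. None of these constants depends on the kernel.

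A *transversal* is a batch with one candidate at each vertex of $G$. For large $n$, the distance table in Section 3.3, (6), (7) and part 1 of Theorem 1 give four facts.

- Two candidates at the same vertex overlap by at least $\omega_0$.
- Candidates at adjacent vertices overlap by $\omega_1$ if their messages agree and by $\omega_1+g$ otherwise, up to an error of $\varepsilon_1g/(16\Delta)$.
- In a transversal, the overlaps of one member with all non-adjacent members sum to at most $\delta$.
- Its overlaps with all other members sum to at most $\omega_0$.

**Step 3: transversals suffice.** Given a batch $S$ with $|S|\le N$, keep one candidate at each occupied vertex and discard the others. Each discard lowers $\Lambda$ by at most $1-\omega_0$. Then add any candidate at each empty vertex. Each addition raises $\Lambda$ by at least $1-\omega_0$. There are at least as many additions as discards, so the resulting transversal $S'$ has $\Lambda(S')\ge\Lambda(S)$.

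**Step 4: the value of a transversal.** Suppose a set of $j$ vertices of $G$ contains $a$ adjacent pairs and $\bar a$ non-adjacent pairs. Then
$$j-a-\bar a\le\mathbf 1\{j\ge1\}\le j-a+\bar a.$$
The left inequality is Bonferroni's. The right one is immediate for $j\le1$. For $j\ge2$, the graph $G$ is bipartite, so $a\le j^2/4$ and the right side is at least $j/2\ge1$.

Apply these inequalities at each point of the measure space, to the vertices whose sets $K_x$ contain that point, and integrate. If the messages of a transversal $S'$ differ on $V(S')$ edges, we obtain
$$\big|\Lambda(S')-\Lambda_0+gV(S')\big|\le\frac{\Delta N}2\cdot\frac{\varepsilon_1g}{16\Delta}+\frac{N\delta}2\le\frac{\varepsilon_1gN}{16},\tag{8}$$
where $\Lambda_0=N-\omega_1\Delta N/2$.

**Step 5: deciding satisfiability.** Put $\varepsilon=\varepsilon_1g/4$. Let $S$ be a $(1-\varepsilon)$-optimal batch, and form $S'$ as in Step 3.

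If the formula is satisfiable, some transversal has $V=0$. Using (8) and $\Lambda\le N$, we get
$$\Lambda(S')\ge\Lambda(S)\ge\Lambda_0-\varepsilon_1gN/16-\varepsilon N-o(1).$$
A second use of (8) gives $V(S')\le3\varepsilon_1N/8+o(1)<\varepsilon_1N/2$.

Suppose instead that the formula is unsatisfiable. Extend each option of $S'$ to a satisfying assignment of its vertex, using an arbitrary assignment for a dummy option. Every bad vertex of this labeling is an endpoint of an edge counted in $V(S')$. Theorem 1 then gives $V(S')\ge\varepsilon_1N/2$.

Counting the edges on which the messages of $S'$ differ therefore decides satisfiability in polynomial time. ∎
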